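# The Optimal Stability Modulus of the Monge Map in Semi-Dual Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Selitskiy and Millard bounded the squared error of a learned transport map by its objective gap plus its marginal error, for Hölder densities on smooth uniformly convex domains. We remove the regularity assumptions and find the best estimate of this type, up to constants, for each individual pair of measures. It is determined by the semi-dual value lost when potentials are required to be strongly convex. For nondegenerate sources on convex bodies, we express it, up to a logarithmic factor, through Lipschitz approximation of the Monge map. For continuous source densities, we compute exactly the coefficient of the known worst-case rate, in terms of the cubes of the jumps of the map.

## 1 Introduction

Neural optimal transport solvers train a map $t$ against a potential $\psi$ on a saddle-point objective $F$ [14, 17]. Training stops at an approximate solution, so one needs to know what a nearly optimal objective says about the distance from $t$ to the Monge map $T^\star$.

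Our starting point is the main theorem of Selitskiy and Millard [20, Theorem 4]. Suppose that $\mu,\nu$ have Hölder densities, bounded away from zero, on uniformly convex $C^{2,\alpha}$ domains. If $KP$ denotes the optimal quadratic cost, they prove for $L$-Lipschitz potentials that
$$
\|t-T^\star\|_{L^2(\mu)}^2\le C\,\Delta(\psi,t),\qquad \Delta(\psi,t):=|F(\psi,t)-KP|+d_{KR}(t_\sharp\mu,\nu). \tag{1}
$$
For bounded source densities and compact supports, the work of Mérigot [15], Ford [9] and Ruan [18] gives a square root in place of the linear rate. This is sharp in the worst case over that class, but it does not tell which rate a given problem has.

We answer this question with two-sided estimates. Let $\Omega$ be the smallest nondecreasing function for which (1) holds with $\Omega(\Delta)$ on the right. For every compactly supported pair with a Monge map, with $\mu$ nonatomic and $\nu$ not a point mass, we prove
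$$
\Omega(\varepsilon)\asymp\inf_{\tau>0}\frac{\varepsilon+\sigma(\tau)}{\tau}. \tag{2}
$$
Here $\sigma(\tau)$ is the loss in the semi-dual value when the convex potential must be $\tau$-strongly convex. Estimate (1) is the case where $\sigma$ vanishes for some $\tau$, and it holds in no other case.

We then read the rate from the map itself. Theorem 2 identifies it with the rate at which Lipschitz maps approximate $T^\star$. Theorem 3 shows, for continuous source densities, that the square-root rate occurs exactly when $T^\star$ jumps, and gives its constant. Theorem 4 gives the sharp exponent for Hölder maps.

## 2 Optimal Transport Problem

### 2.1 Monge and Kantorovich Formulations

Let $\mu,\nu\in\mathcal P_2(\mathbb R^n)$ and $c(x,y)=\frac12|x-y|^2$. Write $\Pi(\mu,\nu)$ for the set of transport plans and $KP=\min_{\pi\in\Pi(\mu,\nu)}\int c\,d\pi$. Throughout, we assume that some optimal plan is induced by a map $T^\star$.

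The cost excess and the squared error of a plan are
$$
\mathcal D(\pi)=\int c\,d\pi-KP,\qquad \mathcal E(\pi)=\int|y-T^\star(x)|^2\,d\pi .
$$
The *stability modulus* of the pair $(\mu,\nu)$ is
$$
\omega(\varepsilon)=\sup\{\mathcal E(\pi):\ \pi\in\Pi(\mu,\nu),\ \mathcal D(\pi)\le\varepsilon\}.
$$

### 2.2 Semi-Dual Problem

Put $\psi^c(x)=\inf_y[c(x,y)-\psi(y)]$. For $\tau>0$, let $\Psi_\tau$ consist of the potentials $\psi=\frac12|\cdot|^2-v$ such that $v-\frac\tau2|\cdot|^2$ is a proper, lower semicontinuous, convex function on $\mathbb R^n$. Define
$$
\sigma(\tau)=KP-\sup_{\psi\in\Psi_\tau}\Big(\int\psi^c\,d\mu+\int\psi\,d\nu\Big),\qquad
\mathcal S(\varepsilon)=\inf_{\tau>0}\frac{\varepsilon+\sigma(\tau)}{\tau}.
$$

### 2.3 Saddle-Point Formulation

Suppose that $\mu,\nu$ are concentrated on compact sets $X,Y$. For a Borel map $t\colon X\to Y$ and $\psi\in C(Y)$, set
$$
F(\psi,t)=\int c(x,t(x))\,d\mu+\int\psi\,d(\nu-t_\sharp\mu).
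$$
The distance $d_{KR}(\nu',\nu)$ is the supremum of $\int\varphi\,d(\nu'-\nu)$ over $1$-Lipschitz $\varphi$ with $|\varphi|\le1$. For fixed $L\ge0$, the best right-hand side in (1) is
$$
\Omega(\varepsilon)=\sup\big\{\|t-T^\star\|^2_{L^2(\mu)}:\ \operatorname{Lip}\psi\le L,\ \Delta(\psi,t)\le\varepsilon\big\}.
$$
Unspecified constants, including those in $\asymp$, may depend on the transport problem and on $L$. They never depend on $\varepsilon$, $t$, $\psi$ or $\pi$.

## 3 Stability of Transport Maps

All proofs are in Appendix A.

### 3.1 Convergence

**Theorem 1.** *Let $\mu,\nu\in\mathcal P_2(\mathbb R^n)$ admit an optimal map $T^\star$.*

*(i) For every $\varepsilon>0$,*
$$
2\,\mathcal S(\varepsilon)\le\omega(\varepsilon)\le8\,\mathcal S(\varepsilon).
$$

*(ii) Let $X,Y$ be compact, $R_0=\operatorname{diam}(X\cup Y)$ and $C_0=(1+L+2R_0)(1+R_0)$. Then*
$$
\Omega(\varepsilon)\le C_0\big(\omega(\varepsilon)+\varepsilon\big).
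$$
*If $\mu$ is nonatomic, then $\Omega(\varepsilon)\ge\omega(\varepsilon)$ for $\varepsilon>0$. If moreover $\nu$ is not a point mass, then $\Omega\asymp\omega\asymp\mathcal S$ on $(0,1]$.*

*(iii) Let $\Lambda>0$. The bound $\omega(\varepsilon)\le2\Lambda\varepsilon$ holds for all $\varepsilon>0$ if and only if $T^\star=\nabla w$ $\mu$-a.e. for a convex $w\colon\mathbb R^n\to\mathbb R$ with $\Lambda$-Lipschitz gradient.*

Under the hypotheses of (1), Caffarelli's regularity theory [5] makes $\frac12|y|^2-\psi^\star(y)$ $\lambda$-strongly convex on $Y$ for some $\lambda>0$, where $\psi^\star$ is the optimal potential. Extending this function by $+\infty$ gives $\sigma(\lambda)=0$, so Theorem 1 contains (1).

In general, no optimal potential is strongly convex. Part (i) says that the strong convexity argument, applied to a well-chosen *suboptimal* potential, still gives the true modulus within a factor of four, in every dimension.

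### 3.2 Connection with Lipschitz Approximation

Define the following variant of Peetre's $K$-functional:
$$
\mathcal K(\varepsilon)=\inf_{g\colon\mathbb R^n\to\mathbb R^n}\Big(\|T^\star-g\|_{L^2(\mu)}^2+\varepsilon\operatorname{Lip}g\Big).
$$
The Lipschitz maps $g$ need not be gradients, be monotone, or satisfy a marginal constraint.

**Theorem 2.** *Let $X$ be a convex body, and let $\mu$ have a density on $X$ bounded away from zero and infinity. Let $\nu$ be any compactly supported probability measure other than a point mass. For $0<\varepsilon\le1$:*

*(i) $\ \mathcal K(\varepsilon)\le\omega(\varepsilon)\le C\log^2(2/\varepsilon)\,\mathcal K(\varepsilon)$.*

*(ii) If $\nu$ also has a density bounded away from zero and infinity on a convex body $Y$, then $\mathcal K(\varepsilon)\le\omega(\varepsilon)\le C\,\mathcal K(\varepsilon)$.*

This determines the stability exponent for every such target. For $a>0$, the definition of $\mathcal K$ gives
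$$
\mathcal K(\varepsilon)=O\big(\varepsilon^{a/(1+a)}\big)\ \ (\varepsilon\to0)\quad\Longleftrightarrow\quad\inf_{\operatorname{Lip}g\le\Lambda}\|T^\star-g\|_{L^2(\mu)}^2=O(\Lambda^{-a})\ \ (\Lambda\to\infty).
$$
In both directions, take $\Lambda$ proportional to $\varepsilon^{-1/(1+a)}$. Let $a^\star$ be the supremum of these $a$. The supremum of the exponents $\theta$ for which (1) holds with $\Delta^\theta$ is then $a^\star/(1+a^\star)$, read as $1$ if $a^\star=\infty$.

**Remark 1.** The logarithmic factor in (i) cannot be replaced by a constant. For the uniform measure on a square, there is a target for which $T^\star$ is Lipschitz on the closed square and yet (1) fails.

### 3.3 Discontinuous and Hölder Maps

In this subsection $\nu$ has compact support and $d\mu=p\,dx$, where
$$
\int_{\mathbb R^n}\ \sup_{B(x,2)}p\ \,dx<\infty. \tag{3}
$$
This covers bounded compactly supported densities and Gaussians. Fix a convex Lipschitz function $u\colon\mathbb R^n\to\mathbb R$ with $T^\star=\nabla u$ $\mu$-a.e. Such a function exists by Brenier's theorem, because the target is bounded. Let $J$ be the set of points $z$ at which $\partial u(z)$ is a nondegenerate segment $[T^-(z),T^+(z)]$.

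**Theorem 3.** *Suppose that $p$ is continuous at $\mathcal H^{n-1}$-almost every point of $J$. Then*
$$
\lim_{\varepsilon\to0}\frac{\omega(\varepsilon)}{\sqrt\varepsilon}=2\sqrt A,\qquad A=\int_J|T^+-T^-|^3\,p\,d\mathcal H^{n-1}<\infty .
$$

For continuous $p$, the theorem applies to every bounded target. In the compact setting it gives a dichotomy: $\Omega(\varepsilon)\asymp\sqrt\varepsilon$ if $A>0$, and $\Omega(\varepsilon)=o(\sqrt\varepsilon)$ if $A=0$. The absolutely continuous and Cantor parts of $DT^\star$ do not contribute to the limit.

**Theorem 4.** *Let $0<\beta<1$. Suppose that $u\in C^1(\mathbb R^n)$ and $|\nabla u(z)-\nabla u(x)|\le C|z-x|^\beta$ for $x\in\operatorname{spt}\mu$ and $z\in\mathbb R^n$. Then*
$$
\omega(\varepsilon)\le C'\varepsilon^{(1+\beta)/2}.
$$
*For every $n$ and $\beta$, this rate is attained by a pair with $\mu$ uniform on $[0,1]^n$.*

**Remark 2.** In the setting of Theorem 2(ii), the minimal convex extension of the potential belongs to $C^{1,\beta}_{\rm loc}(\mathbb R^n)$ for some $\beta>0$ [4, 12]. Its gradient is bounded, so Theorem 4 applies. Thus (1) holds with an exponent strictly above $1/2$ on arbitrary convex bodies, with no continuity of the densities.

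## 4 Discussion

### 4.1 Comparison with Previous Results

**Table 1.** Bounds for the squared error at accuracy $\varepsilon$.

| Setting | Earlier upper bound | This paper |
|---|---|---|
| Any pair with a Monge map | — | $2\mathcal S\le\omega\le8\mathcal S$ |
| Potential with Lipschitz gradient | $\varepsilon$ [10, 13, 20] | condition is also necessary |
| Nondegenerate source on a convex body | $\sqrt\varepsilon$ [15] | $\mathcal K\le\omega\le C\mathcal K\log^2(2/\varepsilon)$ |
| Both measures of this kind | $\sqrt\varepsilon$ [15] | $\omega\asymp\mathcal K$ |
| Continuous compactly supported density | $\sqrt\varepsilon$ [15] | $\omega=(2\sqrt A+o(1))\sqrt\varepsilon$ |

The linear estimate for smooth potentials goes back to an argument of Ambrosio reported by Gigli [10], and to Li and Nochetto [13]. Bounds through the duality gap of a strongly convex potential are standard [11, 14, 17], and Wang and Wang [22] obtain stability by regularizing the Brenier potential. The upper bound in Theorem 1(i) is this known argument. The new assertion is the matching lower bound for every pair.

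That lower bound uses the extrapolated measure $(\mathrm{id}-\tau T^\star)_\sharp\mu$. Its limiting case, part (iii), is closely related to the description of extendable Wasserstein geodesics by strongly convex potentials in [1].

The sharpness results of [9, 18, 22] exhibit extremal examples within a class of measures. Theorems 1–3 bound the modulus of the given pair from both sides. For Hölder maps, uniform convexity of the conjugate potential gives the exponent $2\beta/(1+\beta)$, and [15] gives $1/2$. The exponent in Theorem 4 exceeds both. The $W_2^{1/3}$ estimates of [16, 23] address a different question, since both maps there are exactly optimal.

Several tools are borrowed. The oscillation estimates (9) and (10) come from [6, 9]. The repair of a marginal by gluing and the lift to a self-coupling appear in [18]. The convex sets in the proof of Theorem 2 are a version of Macbeath regions, and their covering argument follows Ewald, Larman and Rogers [8].

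### 4.2 Limitations

We treat only the quadratic cost. The quantities $\mathcal S$, $\mathcal K$ and $A$ depend on the exact solution, so they describe rates and are not computable stopping rules. We do not claim that the power of the logarithm in Theorem 2(i) is optimal. Theorem 3 does not cover jumps of $\nabla u$ that run along discontinuities of $p$, such as the boundary of the support of a uniform measure.

## References

[1] A. Ahidar-Coutrix, T. Le Gouic, Q. Paris. Convergence rates for empirical barycenters in metric spaces: curvature, convexity and extendable geodesics. *Probab. Theory Related Fields* 177, 2020.

[2] G. Alberti, L. Ambrosio, P. Cannarsa. On the singularities of convex functions. *Manuscripta Math.* 76, 1992.

[3] L. Ambrosio, N. Fusco, D. Pallara. *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford, 2000.

[4] L. Caffarelli. Boundary regularity of maps with convex potentials. *Comm. Pure Appl. Math.* 45, 1992.

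[5] L. Caffarelli. Boundary regularity of maps with convex potentials II. *Ann. of Math.* 144, 1996.

[6] G. Carlier, A. Delalande, Q. Mérigot. Quantitative stability of the pushforward operation by an optimal transport map. *Found. Comput. Math.* 25, 2025.

[7] T. Collins, F. Tong. Boundary regularity of optimal transport maps on convex domains. arXiv:2507.05395.

[8] G. Ewald, D. Larman, C. Rogers. The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. *Mathematika* 17, 1970.

[9] W. Ford. Quantitative stability, coercivity and uniqueness of optimal transport plans. arXiv:2609.35574.

[10] N. Gigli. On Hölder continuity-in-time of the optimal transport map towards measures along a curve. *Proc. Edinb. Math. Soc.* 54, 2011.

[11] J.-C. Hütter, P. Rigollet. Minimax estimation of smooth optimal transport maps. *Ann. Statist.* 49, 2021.

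[12] Y. Jhaveri, O. Savin. On the regularity of optimal transports between degenerate densities. *Arch. Ration. Mech. Anal.* 245, 2022.

[13] W. Li, R. Nochetto. Quantitative stability and error estimates for optimal transport plans. *IMA J. Numer. Anal.* 41, 2021.

[14] A. Makkuva, A. Taghvaei, S. Oh, J. Lee. Optimal transport mapping via input convex neural networks. *ICML*, 2020.

[15] Q. Mérigot. Sharp stability of Brenier maps via quantitative regularity of potentials. Preprint, 2026. Results quoted as reported in [9, 18].

[16] OpenAI. Sharp one-third stability of Brenier maps. Preprint, 2026.

[17] L. Rout, A. Korotin, E. Burnaev. Generative modeling with optimal transport maps. *ICLR*, 2022.

[18] Y. Ruan. Sharp conditioning and quantitative stability of optimal transport. arXiv:2610.07577.

[19] F. Santambrogio. *Optimal Transport for Applied Mathematicians*. Birkhäuser, 2015.

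[20] A. Selitskiy, D. Millard. Stability of the Monge map in semi-dual optimal transport. arXiv:2605.05569.

[21] C. Villani. *Topics in Optimal Transportation*. AMS, 2003.

[22] S. Wang, X. Wang. Quantitative stability of optimal transport via regularization. arXiv:2610.09640.

[23] S. Wang, X. Wang. One-third Hölder stability of optimal transport maps from log-concave sources. arXiv:2611.05534.

## A Proofs of Theorems 1–4 and Remark 1

We write $T=T^\star$ and denote the Legendre transform by $*$.

### A.1 Proof of Theorem 1

**Step 1: Upper bound in (i).** Let $\psi=\frac12|\cdot|^2-v\in\Psi_\tau$. Then $w=v^*$ is convex and $\nabla w$ is $\tau^{-1}$-Lipschitz. The function
$$G_w(x,y)=w(x)+v(y)-\langle x,y\rangle=c(x,y)-\psi^c(x)-\psi(y)$$
is $\tau$-strongly convex in $y$, with minimum $0$ at $y=\nabla w(x)$. Set
$$\operatorname{gap}(\psi)=KP-\int\psi^c\,d\mu-\int\psi\,d\nu=\int G_w(x,Tx)\,d\mu .$$
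For every $\pi\in\Pi(\mu,\nu)$,
$$
\frac\tau2\int|y-\nabla w(x)|^2\,d\pi\le\int G_w\,d\pi=\mathcal D(\pi)+\operatorname{gap}(\psi). \tag{4}
$$
Applying (4) to $\pi$ and to the plan induced by $T$ gives
$$\mathcal E(\pi)\le\frac4\tau\mathcal D(\pi)+\frac8\tau\operatorname{gap}(\psi).$$
Hence $\omega\le8\mathcal S$.

**Step 2: A Lagrangian formula.** Put
$$\Gamma(\tau)=\sup_{\pi\in\Pi(\mu,\nu)}\Big[\frac\tau2\mathcal E(\pi)-\mathcal D(\pi)\Big].$$
We claim that for $\varepsilon>0$,
$$
\omega(\varepsilon)=\inf_{\tau>0}\frac2\tau\big(\varepsilon+\Gamma(\tau)\big). \tag{5}
$$
The inequality $\le$ is immediate. The functionals $\mathcal E$ and $\mathcal D$ are affine, nonnegative and bounded on $\Pi(\mu,\nu)$, and both vanish at the plan induced by $T$. Thus $\omega$ is finite, concave and nondecreasing on $[0,\infty)$.

Let $s\ge0$ be a supergradient of $\omega$ at $\varepsilon$. Every plan satisfies $\mathcal E(\pi)\le\omega(\varepsilon)+s(\mathcal D(\pi)-\varepsilon)$. For $2/\tau>s$, it follows that
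$$\frac2\tau\big(\varepsilon+\Gamma(\tau)\big)\le\omega(\varepsilon)+\Big(\frac2\tau-s\Big)\varepsilon .$$
Letting $2/\tau\downarrow s$ proves (5).

**Step 3: Lower bound in (i).** Set $Z(x)=x-\tau T(x)$. Expanding the squares and using $T_\sharp\mu=\nu$, we find
$$
\frac\tau2\mathcal E(\pi)-\mathcal D(\pi)=\int\langle Z(x),y\rangle\,d\pi-\int\langle Z,T\rangle\,d\mu .
$$
By gluing, every coupling of $Z_\sharp\mu$ and $\nu$ is the image of some $\pi\in\Pi(\mu,\nu)$. Maximizing the first integral is therefore the maximum correlation problem for two measures in $\mathcal P_2$. Its value equals $\int f\,d(Z_\sharp\mu)+\int f^*d\nu$ for some proper, lower semicontinuous, convex $f$ [21, Theorems 1.3 and 2.9]. Thus
$$
\Gamma(\tau)=\int\big[f(Z)+f^*(T)-\langle Z,T\rangle\big]\,d\mu .
$$

Take $v=f^*+\frac\tau2|\cdot|^2$, $w=v^*$ and $\psi=\frac12|\cdot|^2-v\in\Psi_\tau$. Since $x=Z+\tau T$, for all $y$ we have
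$$
\langle x,y\rangle-v(y)=\big[\langle Z,y\rangle-f^*(y)\big]+\tau\big[\langle T,y\rangle-\tfrac12|y|^2\big]\le f(Z)+\tfrac\tau2|T|^2 .
$$
Taking the supremum in $y$ gives $G_w(x,Tx)\le f(Z)+f^*(T)-\langle Z,T\rangle$. Therefore
$$
\sigma(\tau)\le\operatorname{gap}(\psi)\le\Gamma(\tau). \tag{6}
$$
With (5), this yields $\omega\ge2\mathcal S$.

**Step 4: Proof of (iii).** Let $\tau=1/\Lambda$. If $T=\nabla w$ as stated, then $\psi=\frac12|\cdot|^2-w^*$ belongs to $\Psi_\tau$ and has zero gap. Now (4) gives $\mathcal E\le2\Lambda\mathcal D$.

Conversely, the linear bound gives $\Gamma(\tau)=0$. The potential of Step 3 then has zero gap by (6), and (4) gives $T=\nabla w$ $\mu$-a.e.

**Step 5: Upper bound in (ii).** Suppose that $\Delta(\psi,t)\le\varepsilon$, and put $d=W_1(t_\sharp\mu,\nu)$. Kantorovich–Rubinstein duality gives $d\le(1+R_0)\,d_{KR}(t_\sharp\mu,\nu)$. By gluing, there is $\pi\in\Pi(\mu,\nu)$ with $\int|t(x)-y|\,d\pi=d$. For this plan,
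$$
\mathcal D(\pi)\le|F(\psi,t)-KP|+(L+R_0)d\le C_0\varepsilon,\qquad \|t-T\|_{L^2(\mu)}^2\le\mathcal E(\pi)+2R_0d .
$$
We have $2R_0d\le C_0\varepsilon$, and $\omega(C_0\varepsilon)\le C_0\omega(\varepsilon)$ by concavity. The upper bound follows.

**Step 6: Lower bound in (ii).** If $\mu$ is nonatomic, plans induced by maps are weakly dense in $\Pi(\mu,\nu)$ [19, Theorem 1.32]. Both $\mathcal D$ and $\mathcal E$ are weakly continuous on this set. For $\mathcal E$, approximate $T$ in $L^2(\mu)$ by continuous maps and use that the first marginal is fixed.

Given a plan with $\mathcal D\le\varepsilon$, mix it with a small multiple of the plan induced by $T$ to make the inequality strict. Then approximate it by maps $t$ with $t_\sharp\mu=\nu$, and take $\psi=0$. This proves $\Omega\ge\omega$.

Finally, (4) gives $\|T-\nabla w\|_{L^2(\mu)}^2\le\frac2\tau\operatorname{gap}(\psi)$ for every $\psi\in\Psi_\tau$, so $\mathcal K\le2\mathcal S$. Every Lipschitz $g$ also satisfies
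$$(\operatorname{Var}\nu)^{1/2}\le\|T-g\|_{L^2(\mu)}+\operatorname{Lip}g\cdot\operatorname{diam}X .$$
If $\nu$ is not a point mass, there is consequently $c_0>0$ such that
$$
c_0\varepsilon\le\mathcal K(\varepsilon)\le2\mathcal S(\varepsilon)\le\omega(\varepsilon),\qquad0<\varepsilon\le1. \tag{7}
$$
This absorbs the additive term $\varepsilon$ in (ii). ∎

### A.2 Estimates for Convex Potentials

In the remaining proofs, $u$ is a convex Lipschitz potential on $\mathbb R^n$, and $T=\nabla u$ wherever $u$ is differentiable. Fix $R>0$ with $\operatorname{diam}\partial u(\mathbb R^n)\le R$. The domain of $u^*$ also has diameter at most $R$. Put
$$
G(x,y)=u(x)+u^*(y)-\langle x,y\rangle\ge0,
$$
$$
\Phi(x,x')=\langle x-x',Tx-Tx'\rangle=G(x,Tx')+G(x',Tx).
$$
Then $\mathcal D(\pi)=\int G\,d\pi$. For $y_z\in\partial u(z)$, the inequality $u^*(y)\ge\langle z,y\rangle-u(z)$ gives
$$
\langle y-y_z,z-x\rangle\le G(x,y). \tag{8}
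$$
Let $o_r(x)=\operatorname{diam}\partial u(\overline B(x,r))$. Choosing $z-x$ of length $r$ in the direction of $y-Tx$, we obtain
$$
|y-Tx|\le o_r(x)+G(x,y)/r. \tag{9}
$$

Let $m$ be the nonnegative measure $\operatorname{tr}D^2u$. Then
$$
o_r(x)\le C_n\,r^{1-n}\,m(B(x,2r)). \tag{10}
$$
Indeed, let $b$ be the mean of $T$ on $B(x,2r)$, and let $y\in\partial u(z)$ with $|z-x|\le r$. Monotonicity gives $\langle y-b,z'-z\rangle\le r|Tz'-b|$ for a.e. $z'\in B(z,r)$. Integrate over the half-ball where the left side is positive. The $BV$ Poincaré inequality and $|D^2u|\le C_nm$ then give (10).

Testing $m$ against a cutoff shows that $\sup_xm(B(x,1))<\infty$. Under (3), Fubini's theorem and (10) therefore give
$$
\int\sup_{B(z,1)}p\ \,dm(z)<\infty,\qquad\int o_r\,d\mu\le Cr\quad(0<r\le\tfrac12). \tag{11}
$$

### A.3 Proof of Theorem 2

The lower bounds are in (7). Fix a Lipschitz map $g$ and set $\Lambda=1+\operatorname{Lip}g$. Let $a$ be the sum of $|T-g|\mathbf 1_X$ and its Hardy–Littlewood maximal function. By the maximal theorem and the lower bound on the density,
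$$
\int a^2\,dx\le C\|T-g\|_{L^2(\mu)}^2. \tag{12}
$$
Constants in this proof do not depend on $g$.

Fix a plan $\pi$ with $\mathcal D(\pi)\le\varepsilon$. By gluing, it is the law of $(x,Tx')$, where $x$ and $x'$ both have law $\mu$. Thus $\mathcal E(\pi)=\mathbb E|Tx-Tx'|^2$ and $\mathbb E\,G(x,Tx')\le\varepsilon$.

**Step 1: A two-point inequality.** We show that at differentiability points $x,x'\in X$,
$$
|Tx-Tx'|\le C\Big(\sqrt{\Lambda\Phi(x,x')}+a(x)+a(x')\Big). \tag{13}
$$
Write $\eta=Tx'-Tx$, which we may assume nonzero, and $\Phi=\Phi(x,x')$. For $\zeta,\zeta'\in X$ and $0<\lambda\le1$, put $z=x+\lambda(\zeta-x)$ and $z'=x'+\lambda(\zeta'-x')$. By (8), for a.e. $\zeta,\zeta'$,
$$
\langle\eta,z-x\rangle\le\Phi+|z-x|\,|Tz-Tx|,\qquad-\langle\eta,z'-x'\rangle\le\Phi+|z'-x'|\,|Tz'-Tx'| .
$$
Adding these and using $\langle\eta,x'-x\rangle\ge0$ gives
$$
\langle\eta,\zeta-\zeta'\rangle\le2\Phi/\lambda+C\big(|Tz-Tx|+|Tz'-Tx'|\big).
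$$

Fix a ball $B(x_0,3r_0)\subset X$. Average $\zeta$ and $\zeta'$ over the balls of radius $r_0$ centered at $x_0+2r_0\eta/|\eta|$ and $x_0-2r_0\eta/|\eta|$, respectively. The left side is at least $2r_0|\eta|$. The point $z$ ranges over a ball of radius $\lambda r_0$ in $X$, within distance $\lambda\operatorname{diam}X$ of $x$. Hence the mean of $|Tz-Tx|$ is at most $C(\Lambda\lambda+a(x))$, and likewise for $z'$. We obtain
$$|\eta|\le C\big(\Phi/\lambda+\Lambda\lambda+a(x)+a(x')\big).$$
To get (13), take $\lambda^2=\Phi/(\Lambda R\operatorname{diam}X)\le1$, or let $\lambda\to0$ if $\Phi=0$.

**Step 2: Proof of (ii).** We use the following consequence of Caffarelli's boundary theory [4, 5, 12], recorded in [7, Proposition 2.3(4)]. For densities bounded away from zero and infinity on convex bodies, $T$ maps the section of $u$ of height $h$ at $x'$ into the section of $u^*$ of height $Ch$ at $Tx'$. Equivalently,
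$$G(x',Tx)\le C\,G(x,Tx')\qquad\text{for }x,x'\in\operatorname{int}X .$$
Thus $\mathbb E\,\Phi\le C\varepsilon$. Squaring (13) and using (12) gives
$$\mathcal E(\pi)\le C\big(\Lambda\varepsilon+\|T-g\|_{L^2(\mu)}^2\big).$$
Take the infimum over $g$ and use (7).

For a general target the two gaps need not be comparable. We will instead join $x$ to $x'$ by a short chain whose links have small $\Phi$.

**Step 3: Adapted norms.** Fix $h>0$. For $z\in\operatorname{int}X$, let $\|\cdot\|_z$ be the norm with closed unit ball
$$
\{\xi:\ z\pm\xi\in X,\ \ u(z+\xi)+u(z-\xi)-2u(z)\le h\}.
$$
Write $N(z,r)=\{z':\|z'-z\|_z\le r\}$. We need three properties.

(a) If $z'\in N(z,\frac18)$, then $\frac14\|\cdot\|_z\le\|\cdot\|_{z'}\le4\|\cdot\|_z$.

(b) If $z_1,z_2\in N(z,\frac34)$ are differentiability points, then $\Phi(z_1,z_2)\le12h$.

(c) For measurable $E\subset X$, let $\widehat E$ be the union of the sets $N(z,1)$ for which $N(z,\frac18)\subset E$. Then $\widehat E$ has outer measure at most $152^n|E|$.

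For (a) and (b), subtract a supporting affine function at $z$, so that $u\ge0$ and $u(z)=0$. Then $u\le h$ on $N(z,1)$.

If $\|z'-z\|_z\le\frac12$ and $\|\xi\|_z\le\frac12$, the second difference of $u$ at $z'$ with increment $\xi$ is at most $2h$. By convexity, the one with increment $\xi/2$ is at most $h$. Hence $\|\cdot\|_{z'}\le4\|\cdot\|_z$. When $z'\in N(z,\frac18)$, this gives $\|z-z'\|_{z'}\le\frac12$, and we can exchange the two points. This proves (a).

In (b), convexity gives $|\langle\nabla u(z_i),\xi\rangle|\le4h\|\xi\|_z$ for all $\xi$. Apply this to $\xi=z_1-z_2$, whose norm is at most $\frac32$.

For (c), choose a maximal disjoint family among the sets $N(z,\frac18)\subset E$. It is countable; call its centers $z_i$. Each $N(z,\frac18)\subset E$ meets some $N(z_i,\frac18)$. By (a), the norms at $z$ and $z_i$ agree within a factor $16$, so $N(z,1)\subset N(z_i,19)$. Summing the volumes proves (c).

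**Step 4: The chain.** Put $\ell=\log(2/\varepsilon)$ and $\delta=\varepsilon/R$. For $h\ge\varepsilon$, let $E_h$ be the set of points of $X$ where $u$ is not differentiable or $a^2>\Lambda h$. Suppose that
$$
G(x,Tx')\le h,\qquad\operatorname{dist}(x,\partial X)\ge\delta,\qquad x\notin E_h\cup\widehat E_h,\qquad x'\notin E_h .
$$
We claim that
$$
|Tx-Tx'|^2\le C_1\ell^2\Lambda h. \tag{14}
$$

Let $x_s=x+s(x'-x)$. The function $\tilde u=G(\cdot,Tx')$ differs from $u$ by an affine function, is nonnegative, and vanishes at $x'$. Hence $s\mapsto\tilde u(x_s)$ is nonincreasing on $[0,1]$, with values in $[0,h]$. For $0<s\le\frac12$, it follows that $\tilde u(x)+\tilde u(x_{2s})-2\tilde u(x_s)\le h$. Therefore
$$
\|x'-x\|_{x_s}\le1/s,\qquad x\in N(x_s,1).
$$

Put $s_k=\frac12(\frac78)^k$ and $q_k=x_{s_k}$. Since $x\notin\widehat E_h$, there are points $z_k\in N(q_k,\frac18)\setminus E_h$. We have $q_{k+1}\in N(q_k,\frac18)$, so (a) gives $z_{k+1}\in N(q_k,\frac58)$. By (b),
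$$\Phi(z_k,z_{k+1})\le12h .$$

To connect the chain to $x'$, note that $\tilde u(q_0)\le h/2$, so $0\le\tilde u\le2h$ on $N(q_0,1)$. Since $\|z_0-q_0\|_{q_0}\le\frac18$ and $\|z_0-x'\|_{q_0}\le\frac98$,
$$
\Phi(z_0,x')=\langle\nabla\tilde u(z_0),z_0-x'\rangle\le2h\cdot\tfrac87\cdot\tfrac98\le3h .
$$

To connect it to $x$, note that second differences of $u$ with increment $\xi$ are at most $R|\xi|$. Thus $N(x,1)\supset B(x,\delta)$. For some $k\le C\ell$ we have $|q_k-x|\le\delta/8$. Then $z_k\in N(x,\frac58)$ by (a), and $\Phi(z_k,x)\le12h$ by (b).

All points of the chain $x',z_0,\dots,z_k,x$ lie outside $E_h$. Summing (13) over its links proves (14).

**Step 5: Integration.** By (14), (c) and the upper bound on the density, for $h\ge\varepsilon$,
$$
\mathbb P\big(|Tx-Tx'|^2>C_1\ell^2\Lambda h,\ \operatorname{dist}(x,\partial X)\ge\delta\big)\le\mathbb P\big(G(x,Tx')>h\big)+C\,|\{a^2>\Lambda h\}| .
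$$
Integrate in $h$, bounding the probability by $1$ for $h<\varepsilon$. The boundary layer has mass at most $C\delta$, and $|Tx-Tx'|\le R$ there. Using (12), we obtain
$$
\mathcal E(\pi)\le C\ell^2\big(\Lambda\varepsilon+\|T-g\|_{L^2(\mu)}^2\big)+C\varepsilon .
$$
Taking the infimum over $g$ and using (7) proves (i). ∎

### A.4 Proof of Remark 1

Let $H(0)=0$ and $H'(s)=\min\{\max\{s,0\},1\}$. Set $N_i=4^i$, $\delta_0=1$ and $\delta_i=2^{-N_i-1}\delta_{i-1}$. Define the convex Lipschitz function
$$
u(x)=\sum_{i\ge1}2^{-i}\delta_i^2\sum_{k=1}^{N_i}H\Big(2+\frac{x_2-2^{-k}x_1}{\delta_i}\Big).
$$
Let $\mu$ be uniform on $X=[0,1]^2$, and put $T=\nabla u$ and $\nu=T_\sharp\mu$.

The argument of $H$ lies in $(0,1)$ exactly when $\delta_i+x_2<2^{-k}x_1<2\delta_i+x_2$. For fixed $i$ and $x\in X$, this happens for at most one $k$. Hence $T$ is $2$-Lipschitz on $X$, and $\mathcal K(\varepsilon)\le2\varepsilon$.

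Compare the origin with $x^i=(\delta_{i-1},0)$. The blocks of index $l<i$ are affine near the segment joining these points. The blocks of index $l\ge i$ vanish at $x^i$, together with their gradients. Since $H(2)=\frac32$ and $H'(2)=1$,
$$
G(0,Tx^i)=\frac32\sum_{l\ge i}2^l\delta_l^2\le3\cdot2^i\delta_i^2,\qquad|T(0)-T(x^i)|\ge2^i\delta_i .
$$

Suppose that $\omega(\varepsilon)=O(\varepsilon)$. By Theorem 1(iii), $u|_X$ then extends to a convex function on $\mathbb R^2$ with $\Lambda$-Lipschitz gradient, for some $\Lambda$. The value $G(0,Tx^i)=u(0)-u(x^i)+\langle Tx^i,x^i\rangle$ is the same for this extension. Strong convexity of its conjugate gives $|T(0)-T(x^i)|^2\le2\Lambda\,G(0,Tx^i)$. Thus $2^i\le6\Lambda$ for every $i$, a contradiction. Since $\Omega\ge\omega$, estimate (1) fails too. ∎

### A.5 Proof of Theorem 3

Write $j=|T^+-T^-|$ and $e=(T^+-T^-)/j$ on $J$. We use the following standard facts.

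- The set where $\dim\partial u\ge2$ is $\mathcal H^{n-1}$-null [2].
- The derivative of a $BV_{\rm loc}$ map does not charge $\mathcal H^{n-1}$-null sets. On the jump set it equals $(T^+-T^-)\otimes e\,\mathcal H^{n-1}$, where $T^\pm$ are the one-sided values and $e$ is the normal [3, Section 3.9].

Step 1 below shows that each point of $J$ is a jump point with these data. Consequently $m|_J=j\,\mathcal H^{n-1}|_J$, and $u$ is differentiable at $m$-a.e. point outside $J$. In particular $A=\int_Jj^2p\,dm$, which is finite by (11).

We will prove that
$$
\lim_{\tau\to0}\Gamma(\tau)/\tau^2=A/4. \tag{15}
$$
All limits are taken along an arbitrary sequence $\tau\to0$.

**Step 1: Blow-up at a jump.** Put $r=R\tau$ and $k_\tau(x)=p(x)/m(B(x,2r))$, with $k_\tau=0$ where the denominator vanishes. By Fubini's theorem, for Borel $\varphi\ge0$,
$$
\int\!\!\int_{B(z,2r)}\varphi(x)\,k_\tau(x)\,dx\,dm(z)=\int_{\{x:\,m(B(x,2r))>0\}}\varphi\,d\mu. \tag{16}
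$$

Let $z\in J$ be a continuity point of $p$. The convex functions $u_\tau(\xi)=(u(z+\tau\xi)-u(z))/\tau$ converge locally uniformly to
$$u_0(\xi)=\max\{\langle T^+,\xi\rangle,\langle T^-,\xi\rangle\}.$$
Hence $T(z+\tau\xi)\to T^\pm$ for a.e. $\xi$ with $\pm\langle\xi,e\rangle>0$. Moreover, the measures $\operatorname{tr}D^2u_\tau=\tau^{1-n}m(z+\tau\,\cdot\,)$ converge weakly to $j\,\mathcal H^{n-1}|_{e^\perp}$.

Let $b(s)$ be the area of the slice $\{\xi\in B(0,2R):\langle\xi,e\rangle=s\}$. For $|\xi|<2R$, the limit measure gives mass $j\,b(\langle\xi,e\rangle)$ to $B(\xi,2R)$ and none to its boundary. Thus
$$
\tau^{n-1}k_\tau(z\pm\tau\xi)\longrightarrow\frac{p(z)}{j\,b(\langle\xi,e\rangle)}. \tag{17}
$$
Define $\gamma_0(\xi)=j\,(j/2-|\langle\xi,e\rangle|)_+$. Since $j\le R$, integration by slices gives
$$
\int_{B(0,2R)}\gamma_0(\xi)\,\frac{p(z)}{j\,b(\langle\xi,e\rangle)}\,d\xi=\frac{j^2p(z)}4. \tag{18}
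$$

**Step 2: Lower bound.** Put
$$\chi_\tau(x,x')=\frac\tau2|Tx-Tx'|^2-\frac12\Phi(x,x').$$
On $\{(z,x):|x-z|<2r\}$, consider the measure
$$
\min\{k_\tau(x),k_\tau(2z-x)\}\,dx\,dm(z).
$$
Push it forward by $(z,x)\mapsto(x,2z-x)$ and restrict it to $\{\chi_\tau>0\}$. The result is symmetric, and its marginals are at most $\mu$ by (16). Adding the missing mass on the diagonal gives a symmetric coupling of $\mu$ with itself.

Let $\pi$ be the law of $(x,Tx')$ under this coupling. Symmetry gives $\mathcal D(\pi)=\frac12\mathbb E\,\Phi$, so $\Gamma(\tau)\ge\mathbb E\,\chi_\tau$. In the variable $\xi=(x-z)/\tau$, this reads
$$
\frac{\Gamma(\tau)}{\tau^2}\ge\int_J\int_{B(0,2R)}\frac{\chi_\tau(z+\tau\xi,z-\tau\xi)_+}{\tau}\ \min_\pm\tau^{n-1}k_\tau(z\pm\tau\xi)\,d\xi\,dm(z).
$$
The first factor tends to $\gamma_0(\xi)$ by Step 1. Fatou's lemma, (17) and (18) give $\liminf\Gamma(\tau)/\tau^2\ge A/4$.

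**Step 3: Reduction of the upper bound to $J$.** At differentiability points, define
$$
\gamma_\tau(x)=\max_y\Big[\frac\tau2|y-Tx|^2-G(x,y)\Big]\ge0 .
$$
The maximum is attained because $u^*$ is lower semicontinuous with bounded domain. Clearly $\Gamma(\tau)\le\int\gamma_\tau\,d\mu$.

A maximizer $y$ satisfies $G(x,y)\le\frac\tau2|y-Tx|^2\le\frac r2|y-Tx|$. By (9), $|y-Tx|\le2o_r(x)$, so
$$\gamma_\tau(x)\le2\tau\,o_r(x)^2 .$$
In particular, (10) shows that $\gamma_\tau(x)=0$ when $m(B(x,2r))=0$. Identity (16) now gives
$$
\frac{\Gamma(\tau)}{\tau^2}\le\int\!\!\int_{B(0,2R)}\frac{\gamma_\tau(z+\tau\xi)}{\tau}\ \tau^{n-1}k_\tau(z+\tau\xi)\,d\xi\,dm(z). \tag{19}
$$
For $r\le\frac12$, estimate (10) bounds the integrand by
$$C\,o_{3r}(z)\sup_{B(z,1)}p\ \le\ CR\sup_{B(z,1)}p .$$
The last function is integrable by (11). If $u$ is differentiable at $z$, then $o_{3r}(z)\to0$. By dominated convergence, the part of (19) with $z\notin J$ tends to zero.

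**Step 4: Upper bound on $J$.** Fix $z\in J$ and $\xi$ with $\langle\xi,e\rangle>0$; the other sign is symmetric. Put $x=z+\tau\xi$, let $y_\tau$ be a maximizer for $\gamma_\tau(x)$, and set $\zeta_\tau=\frac12(y_\tau-Tx)$.

Since $G(x,y_\tau)\le\tau R^2/2$, every cluster point of $y_\tau$ belongs to $\partial u(z)$. Every cluster point of $\zeta_\tau$ therefore has the form $-se$ with $0\le s\le j/2$. The inequality $u^*(y_\tau)\ge\langle x+\tau\zeta_\tau,y_\tau\rangle-u(x+\tau\zeta_\tau)$ gives
$$
\frac{\gamma_\tau(x)}\tau\le u_\tau(\xi+\zeta_\tau)-u_\tau(\xi)-\langle Tx,\zeta_\tau\rangle .
$$
Along a subsequence with $\zeta_\tau\to-se$, the right side tends to $j\,(s-\langle\xi,e\rangle)_+\le\gamma_0(\xi)$.

Apply the reverse Fatou lemma to (19), using the bound of Step 3. With (17) and (18), it gives $\limsup\Gamma(\tau)/\tau^2\le A/4$. This proves (15).

**Step 5: Conclusion.** Taking $\tau=s\sqrt\varepsilon$ in (5) gives
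$$\limsup_{\varepsilon\to0}\frac{\omega(\varepsilon)}{\sqrt\varepsilon}\le\inf_{s>0}\Big(\frac2s+\frac{As}2\Big)=2\sqrt A .$$
This settles the case $A=0$.

Otherwise fix $0<A'<A$, and choose $\tau_0$ such that $\Gamma(\tau)\ge A'\tau^2/4$ for $\tau\le\tau_0$. For these $\tau$, the expression in (5) is at least $2\sqrt{A'\varepsilon}$. For $\tau\ge\tau_0$ it is at least $A'\tau_0/2$, because $\Gamma(\tau)/\tau=\sup_\pi(\mathcal E/2-\mathcal D/\tau)$ is nondecreasing. Let $\varepsilon\to0$ and then $A'\uparrow A$. ∎

### A.6 Proof of Theorem 4

**Step 1: Upper bound.** Since $\omega$ is bounded, we may assume that $r=\sqrt\varepsilon\le\frac12$. Let $x\in\operatorname{spt}\mu$ and write $G=G(x,y)$. By hypothesis, $o_\rho(x)\le C\rho^\beta$ for all $\rho>0$.

If $G\le r^{1+\beta}$, then (9) gives $|y-Tx|\le Cr^\beta$. Multiplying by (9) once more yields
$$
|y-Tx|^2\le Cr^\beta\big(o_r(x)+G/r\big). \tag{20}
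$$
If $G>r^{1+\beta}$, apply (9) with radius $G^{1/(1+\beta)}$. This gives
$$|y-Tx|^2\le CG^{2\beta/(1+\beta)}\le Cr^{\beta-1}G,$$
so (20) holds again.

Integrating (20) against a plan with $\mathcal D(\pi)\le\varepsilon$ and using (11), we find $\mathcal E(\pi)\le Cr^{1+\beta}$.

**Step 2: Sharpness.** Consider the Cantor set in $[0,1]$ obtained by repeatedly keeping the two end intervals of relative length $2^{-1/\beta}$. Let $f$ be its Cantor function, extended by constants to $\mathbb R$. This function is nondecreasing and $\beta$-Hölder. Hence $T(x)=(f(x_1),0,\dots,0)$ is the gradient of a convex function satisfying the hypotheses. Let $\mu$ be uniform on $[0,1]^n$ and $\nu=T_\sharp\mu$.

At stage $k$ there are $r^{-\beta}$ intervals of length $r=2^{-k/\beta}$, and $f$ increases by $r^\beta$ on each. Let $\iota$ reflect the first coordinate within each of these intervals and fix all other points. Then $\iota$ is an involution preserving $\mu$. By self-similarity, the plan induced by $T\circ\iota$ satisfies
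$$
\mathcal D=\frac12\int\Phi(x,\iota x)\,d\mu\le r^{1-\beta}\,r^{1+\beta}=r^2,\qquad
\mathcal E=r^{1+\beta}\int_0^1|2f(s)-1|^2\,ds .
$$
The values of $r$ form a geometric sequence and $\omega$ is nondecreasing. Hence $\omega(\varepsilon)\ge C^{-1}\varepsilon^{(1+\beta)/2}$ for all $0<\varepsilon\le1$. ∎
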